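# Separating Band-Wise Spectral Variability from Abundances: A Generic Identifiability Dichotomy and a Sharp Band Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Illumination and topography change pixel signatures in ways that can be mistaken for changes of abundance. Under the scaled linear mixture model, the two cannot be told apart without further assumptions. We show that this failure is exceptional. We consider images in which each of $L$ bands is an unknown analytic function of a linear mixture of $K\ge3$ endmembers and of $J$ unknown per-pixel parameters, with nonzero derivative in the mixture. The identifiability results concern noise-free pixels whose abundances and parameters fill an open set.

Suppose that the bands share one response with no redundant parameter, and that $L\ge(K+J-1)^2-\binom{K-1}{2}$. For almost every endmember matrix, we prove that variability can be separated from abundance if and only if the parameters cannot imitate a pure scaling or a pure shift of the mixture. For endmembers in general position, $K+J$ bands are necessary. They are sufficient for generic responses and, when $K\ge3J+3$, for all responses meeting an explicit curvature condition. No pure pixels or statistical assumptions are needed. The theory covers the isotropic Hapke model with unknown per-pixel brightness and angles. For scaled responses other than power laws and exponentials, we also give an algorithm that recovers arbitrary scaling factors up to one constant. It has a finite-sample error bound for generic endmembers, enough bands, dense sampling and small noise.

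## I. Introduction

Hyperspectral Unmixing (HU) seeks the materials in a scene, called endmembers, and their proportions in each pixel, called abundances. The Linear Mixture Model (LMM) places the pixels in a simplex. Spectral Variability (SV) caused by illumination, topography and the atmosphere destroys this geometry [2].

The simplest model of SV multiplies each pixel by a scaling factor. Sumanasekara et al. [1] remove these factors by perspective projection onto a hyperplane, and report large gains for many HU algorithms. They also isolate the central difficulty: different hyperplanes explain the same image with different abundances. They select one by assuming that the expected scaling factor does not depend on the abundances. This assumption can fail, for instance when one material grows mostly on shaded slopes.

The scaling model is itself a low-albedo approximation of a nonlinear reflectance law [3], [4]. This raises a basic question. Is the ambiguity a property of SV, or of the approximation? More generally, which kinds of SV can be separated from abundance by the image alone?

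We answer this question for SV that acts band by band through an unknown analytic response with finitely many per-pixel parameters. Our main contributions, for $K\ge3$, are the following. The first three concern noise-free data.

1. **A dichotomy (Theorem 1).** For a common irredundant response, enough bands and almost all endmembers, the only obstructions are the scaling ambiguity of [1] and its additive counterpart.
2. **A sharp band threshold (Theorem 2).** For endmembers in general position, the threshold is $L=K+J$ for generic responses. When $K\ge3J+3$, this also holds for an explicit class of responses.
3. **Identifiability of the isotropic Hapke model for intimate mixtures (Corollary 2).** With enough bands and generic endmembers, the image determines the brightness, albedo spectrum and unordered pair of angles of its pixels.
4. **A scale correction algorithm (Theorem 3).** It applies to responses other than power laws and exponentials. For generic endmembers and enough bands, its error is bounded in terms of sampling density and noise, whatever the scaling factors are.

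Table I lists the main notation.

**Table I. Main notation**

| Symbol | Meaning |
|---|---|
| $L,\ K,\ J$ | Numbers of bands, endmembers and SV parameters |
| $d=K-1$ | Dimension of the abundance simplex |
| $p=(x,\theta)$ | State of a pixel: abundance coordinates and SV parameters |
| $t_\ell,\ F_\ell$ | Linear mixture and response in band $\ell$ |
| $\Phi(p)$ | Pixel signature |
| $\psi=\nabla_\theta F/\partial_tF$ | Sensitivity of a response to SV |
| $L_0$ | $(d+J)^2-\binom d2$ |

## II. Related Work

### A. Scale-Induced Variability

Scaling models are widely used [2], [5], and can absorb part of the effect of nonlinear mixing [6]. In [1], nonlinearity is a modeling error against which the estimator is tested. Here it is the source of identifiability.

Drumetz et al. [3] derive the scaling model from Hapke's formula. They point out that the formula is not identifiable because it is symmetric in the two angles. We show that, for generic intimate mixtures with enough bands, this is its only ambiguity. Topography has also been estimated from radiance using a specified physical model [7].

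### B. Identifiability Under Unknown Nonlinearities

The closest results concern post-nonlinear mixtures $y_\ell=f_\ell(m_\ell^Ta)$. Yang et al. [8] and Lyu and Fu [9], [10] give conditions under which the unknown $f_\ell$ can be removed. Their nonlinearity is the same in every pixel. The model of [10] permits a scaling factor inside $f_\ell$, but does not separate it from the abundances. We allow the nonlinearity to change from pixel to pixel within an unknown family. We know of no earlier identifiability theorem in this setting.

Several ideas are borrowed. Differentiating a linear relation twice, as in Appendix C, is the device of [9], [10]. Equation (5) has the form of the eight-point equations of stereo vision [11]. That multiple scattering can remove an ambiguity is known in photometric stereo [12]. Counting Taylor coefficients goes back to Hilbert [13], and the genericity argument in Appendix F follows Sontag [14].

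## III. Methodology

### A. Problem Setup

Write an abundance vector as $a=(x,1-\mathbf 1^Tx)$, with $x$ in the open simplex $\Delta\subset\mathbb R^d$. Fix an open interval $I$ and a connected open set $\Theta\subset\mathbb R^J$, where $J\ge1$. The endmember matrix $M\in I^{L\times K}$ has rows $m_\ell^T$, and the mixture in band $\ell$ is

$$t_\ell(x)=m_\ell^Ta=m_{\ell K}+v_\ell^Tx. \tag{1}$$

Let $V$ be the matrix with rows $v_\ell^T$. We say that $M$ is in *general position* if every set of at most $d$ of the $v_\ell$ is linearly independent. Almost every $M$ has this property.

A *response* is a real-analytic function $F:I\times\Theta\to\mathbb R$ with $\partial_tF$ nowhere zero. A pixel in state $p=(x,\theta)$ has the signature

$$y_\ell=\Phi_\ell(p)=F_\ell(t_\ell(x),\theta),\qquad \ell=1,\dots,L. \tag{2}$$

Thus some optical property, such as reflectance or single-scattering albedo, mixes linearly. Each band sees that property under the local conditions $\theta$. Only $K$ and $J$ are known.

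**Definition 1.** A *competing description* on a nonempty open set $U\subset\Delta\times\Theta$ consists of a second model $\tilde\Phi$ of the form (2) and a smooth map $\varphi=(\tilde x,\tilde\theta):U\to\mathbb R^d\times\mathbb R^J$ such that

$$\Phi=\tilde\Phi\circ\varphi. \tag{3}$$

Its endmember matrix $\tilde M$ is any real $L\times K$ matrix. Its responses $\tilde F_\ell$ are any smooth, locally defined functions with $\partial_t\tilde F_\ell\ne0$. The SV is *identifiable* if $\partial_x\tilde\theta\equiv0$ in every competing description.

In other words, no model that fits the data can explain part of a change of abundance as a change of conditions. The set $U$ may be arbitrarily small and far from the pure pixels.

We repeatedly use the fact that a nonzero analytic function on a connected open set vanishes only on a closed null set.

### B. Motivation

For $F=\mu t$, a change of $\mu$ has exactly the effect of rescaling the mixture. This is why the hyperplane in [1] can be tilted. To measure how far a general response is from this situation, define

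$$\psi(t,\theta)=\frac{\nabla_\theta F(t,\theta)}{\partial_tF(t,\theta)}\in\mathbb R^J. \tag{4}$$

A small change $\zeta$ of $\theta$ has the same first-order effect as adding $\zeta^T\psi(t,\theta)$ to $t$. Let $\mathcal U_\theta$ be the span of the components of $\psi(\cdot,\theta)$, as functions on $I$.

**Definition 2.** A response is

- *irredundant* if $\dim\mathcal U_\theta=J$ for some $\theta$, and hence on a dense open set $\Theta_0$;
- *exceptional* if one fixed nonzero affine function of $t$ lies in $\mathcal U_\theta$ for all $\theta$ in a nonempty open set;
- *curved* if $1$, $t$ and the components of $\psi(\cdot,\theta)$ are linearly independent for some $\theta$, and hence on a dense open set.

The affine function $t-t_0$ generates scalings about $t_0$, and the function $1$ generates shifts. An exceptional response is therefore one whose parameters can imitate a pure scaling or a pure shift. A curved response is irredundant and not exceptional.

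### C. Methodology Overview

The analysis has three steps.

1. **Tangent spaces.** The signatures lie on a manifold whose tangent spaces do not depend on the model used to describe it.
2. **Abundance directions.** A linear system built from two tangent spaces determines the directions in which only the abundances change.
3. **Integration.** Following these directions groups together the pixels seen under equal conditions.

### D. Recovering the Abundance Directions

Let $D_p=\operatorname{diag}(\partial_tF_\ell)$ and $z_\ell(p)=(v_\ell,\psi_\ell(t_\ell(x),\theta))\in\mathbb R^{d+J}$. The Jacobian $D\Phi(p)$ equals $D_p$ times the matrix with rows $z_\ell(p)^T$. Denote its range by $T_p$. The abundance directions form the subspace $H_p=\operatorname{range}(D_pV)$.

For two states, consider the following linear system in a square matrix $X$:

$$z_\ell(p_1)^TX\,z_\ell(p_2)=0,\qquad \ell=1,\dots,L. \tag{5}$$

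It always has the *trivial* solutions $X=\operatorname{diag}(A,0)$, where $A$ is $d\times d$ and skew-symmetric. These form a subspace of codimension $L_0$. Call the pair *nondegenerate* if there are no other solutions.

**Lemma 1.** Let $K\ge3$ and let $(p_1,p_2)$ be nondegenerate. Let $\mathcal K$ be the space of $L\times L$ matrices with zero diagonal, columns in $T_{p_1}$ and rows in $T_{p_2}$. Then $D\Phi$ is injective at both states, and the columns of the matrices in $\mathcal K$ span $H_{p_1}$. Every competing description whose domain contains both states has $\partial_x\tilde\theta(p_1)=0$.

*Proof.* A nonzero vector $\zeta$ in the kernel of either Jacobian would give the nontrivial solution $\zeta\zeta^T$. Hence both Jacobians are injective.

The members of $\mathcal K$ are the matrices $D\Phi(p_1)X\,D\Phi(p_2)^T$ with $X$ solving (5). They are therefore the matrices $D_{p_1}VAV^TD_{p_2}$ with $A$ skew-symmetric. Since $d\ge2$, their columns span $H_{p_1}$.

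By (3), $D\varphi$ is invertible at both states, and $D\tilde\Phi$ is injective with the same range as $D\Phi$. The trivial solutions of the competing model thus also give members of $\mathcal K$, and their columns span its $d$-dimensional space of abundance directions. That space must equal $H_{p_1}$. Hence $D\varphi(p_1)$ preserves $\mathbb R^d\times\{0\}$. ∎

### E. The Dichotomy

**Theorem 1.** Let $K\ge3$ and $L\ge L_0$, and let all responses be irredundant.

(a) If no $F_\ell$ is exceptional, the SV is identifiable for almost every $M$.

(b) If all bands share one exceptional response, the SV is not identifiable for any $M$.

In particular, a common response gives identifiability for almost every $M$ if and only if it is not exceptional.

Appendix A proves (a) by showing that nondegenerate pairs are dense. Appendix B proves (b). For $J=1$ and $K=3,4,5$, the bound $L_0$ is $8$, $13$ and $19$ bands.

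*Remark.* In case (a), the smoothness of $\varphi$ is no restriction for an analytic competitor. The critical values of $\tilde\Phi$ have $(d+J)$-dimensional measure zero by the area formula. The rest of its image is covered by countably many analytic submanifolds, and locally each contains either all or almost none of the true signatures. So for almost every $p$, each solution of $\tilde\Phi(\tilde p)=\Phi(p)$ extends to a competing description near $p$.

### F. The Minimal Number of Bands

**Theorem 2.** Let $M$ be in general position.

(a) If $K=2$ or $L<K+J$, the SV is not identifiable, whatever the responses are.

(b) Let $K\ge3J+3$ and $L\ge K+J$. Suppose that, for every set $S$ of $J$ bands,

$$\det\big[\partial_t^2\psi_\ell(t_\ell(x),\theta)\big]_{\ell\in S}\not\equiv0. \tag{6}$$

Then the SV is identifiable. Condition (6) holds whenever all responses are curved.

(c) Let $K\ge3$ and $L\ge K+J$. Suppose that $I\times\Theta$ is bounded and that the $|\partial_tF_\ell|$ are bounded away from zero. There is $n=n(K,J)$ such that, for almost every tuple of sufficiently small polynomials $P_\ell(t,\theta)$ of degree at most $n$, the responses $F_\ell+P_\ell$ give identifiable SV.

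Thus one band more than the dimension of the state is necessary, and generically sufficient. The proof is in Appendix C.

Part (b) also covers a class of wavelength-dependent scalings, an extension left open in [1]. Take $F_\ell=\exp(b_\ell^T\theta)f_\ell(t)$ with unknown $b_\ell$ and $f_\ell$. Then $\psi_\ell=b_\ell f_\ell/f_\ell'$. Condition (6) holds if any $J$ of the $b_\ell$ are independent and no $f_\ell/f_\ell'$ is affine.

### G. Remaining Degrees of Freedom

**Proposition 1.** Let $L\ge K\ge3$, let $M$ be in general position, and let the SV be identifiable. Every competing description on a product $\Omega\times\Theta'$ of connected open sets satisfies

$$\tilde x=\rho(\theta)Bx+b(\theta), \tag{7}$$

where $B$ is a fixed invertible matrix and $\rho$ is a nonvanishing scalar. For fixed $\theta$, each $\tilde t_\ell$ is a nonconstant affine function of $t_\ell$. If the set $\tilde x(\Omega,\theta)$ does not depend on $\theta$, then $\rho$ and $b$ are constant.

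The proof is in Appendix D. Without further information, $\rho$ and $b$ can be absorbed into the responses, so (7) cannot be improved. When they are constant, only the affine ambiguity of the ordinary LMM remains. This is automatic for scaling models.

**Corollary 1.** Let $F_\ell=\mu f_\ell(t)$ with $\mu>0$ and $f_\ell>0$, where no $f_\ell$ is a power law $C|t-t_0|^q$ or an exponential $Ce^{qt}$. Assume one of the following:

- $K\ge6$, $L\ge K+1$, and $M$ is in general position;
- $K\ge3$, $L\ge L_0$, and $M$ lies outside a null set.

Suppose that a second scaling model satisfies

$$f_\ell(t_\ell(x))=h(x)\,\tilde f_\ell\big(\tilde t_\ell(\tilde x(x))\big),\qquad \ell=1,\dots,L,$$

on a connected open set, with all functions smooth, $h>0$ and $\tilde f_\ell'\ne0$. Then $h$ is constant and $\tilde x$ is an invertible affine function of $x$.

*Proof.* The excluded functions are exactly those for which $f/f'$ is affine, so all responses are curved. Apply Theorem 1(a) or 2(b), and then Proposition 1, to $\varphi(x,\mu)=(\tilde x(x),\mu h(x))$. ∎

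### H. Preprocessing Algorithm for Scale Correction

After taking logarithms, a scaling factor moves a pixel along $\mathbf 1$. Lemma 1 then supplies a normal at each pixel that measures this motion and ignores changes of abundance. These local normals replace the single normal of [1].

**Algorithm 1. Scale correction under an unknown response**

*Input:* positive pixels $y_1,\dots,y_N\in\mathbb R^L$, the number $K$, and a radius $r$.

1. Put $w_i=\log y_i$ and $u_i=\Pi w_i$, where $\Pi$ projects onto $\mathbf 1^\perp$. Call $i$ and $k$ neighbors if $\|u_i-u_k\|\le r$.
2. For each $i$, select $d$ differences $u_k-u_i$ to neighbors, each as far as possible from the span of those already selected. Let $Q_i$ be an orthonormal basis matrix for the span of these vectors and $\mathbf 1$.
3. For each $i$, let $k$ maximize $\|u_k-u_i\|$. Find the $\binom d2$ right singular vectors $X_s$ of the map $X\mapsto\operatorname{diag}(Q_iXQ_k^T)$ with the smallest singular values, counting zeros.
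4. Let $\xi$ be an eigenvector of $\sum_sX_sX_s^T$ with the smallest eigenvalue. Put $\hat n_i=Q_i\xi/(\mathbf 1^TQ_i\xi)$.
5. Put $\hat\mu_1=1$. Along each edge $i\to k$ of a breadth-first tree rooted at pixel 1, set $\log\hat\mu_k=\log\hat\mu_i+\hat n_i^T(w_k-w_i)$.

*Output:* the corrected pixels $y_i/\hat\mu_i$.

**Theorem 3.** Let the $f_\ell$ be as in Corollary 1, with $K\ge3$ and $L\ge L_0+2d$. For almost every $M$, and every compact convex $\Omega\subset\overline\Delta$ with nonempty interior, there is a constant $C=C(f_1,\dots,f_L,M,\Omega)$ with the following property. Suppose that

$$\log y_{i\ell}=\log\mu_i+\log f_\ell(t_\ell(x_i))+e_{i\ell},\qquad \|e_i\|\le\delta,$$

where the $\mu_i>0$ are arbitrary, $x_i\in\Omega$, and every point of $\Omega$ is within $\varepsilon$ of some $x_i$. If $C(\varepsilon+\delta)\le r\le1/C$, then

$$\max_i\left|\log\hat\mu_i-\log\frac{\mu_i}{\mu_1}\right|\le C\left(r+\frac\delta r\right). \tag{8}$$

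The proof is in Appendix F. For small $\varepsilon$ and $\delta$, a suitable $r$ gives the error $O(\varepsilon+\sqrt\delta)$. If the abundances are independent draws from a density bounded below on $\Omega$, a covering argument gives $\varepsilon=O((\log N/N)^{1/d})$ with probability tending to one. The scaling factors may depend on the abundances in any way.

## IV. Application to Standard Mixing Models

### A. Polynomial and Multilinear Models

Table II evaluates (4) for the scaled LMM, the polynomial post-nonlinear model [15] and the multilinear model [16]. Here $0<t<1$, $b>-1/2$ and $0<P<1$.

**Table II. Classification of common responses**

| Response | Varies per pixel | Basis of $\mathcal U_\theta$ | Class |
|---|---|---|---|
| $\mu t$ | $\mu$ | $t$ | exceptional |
| $\mu(t+bt^2)$, $b\ne0$ | $\mu$ | $(t+bt^2)/(1+2bt)$ | curved |
| $t+bt^2$ | $b$ | $t^2/(1+2bt)$ | curved |
| $\mu(t+bt^2)$ | $\mu,b$ | $t,\ t^2/(1+2bt)$ | exceptional |
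| $\mu(1-P)t/(1-Pt)$ | $\mu$ | $t(1-Pt)$ | curved |
| $(1-P)t/(1-Pt)$ | $P$ | $t(1-t)$ | curved |
| $\mu(1-P)t/(1-Pt)$ | $\mu,P$ | $t,\ t^2$ | exceptional |

In both nonlinear models, either the brightness or the nonlinearity parameter may vary freely. Letting both vary restores the ambiguity of [1].

### B. The Hapke Model

For an intimate mixture of isotropic scatterers, the single-scattering albedo $t\in(0,1)$ mixes linearly. Without the opposition effect, the response is [3], [4]

$$F=\frac{\mu t}{(1+2c_1\sqrt{1-t})(1+2c_2\sqrt{1-t})}. \tag{9}$$

Here $0<c_1<c_2<1$ are the cosines of the incidence and emergence angles, in either order. The factor $\mu>0$ collects all wavelength-independent terms. All three vary per pixel.

**Corollary 2.** The response (9) is curved. Let $K\ge3$ and $L\ge(K+2)^2-\binom{K-1}2$. For almost every $M$, every competing description that also uses (9), with positive cosines, satisfies

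$$\tilde\mu=\mu,\qquad \{\tilde c_1,\tilde c_2\}=\{c_1,c_2\},\qquad \tilde M\tilde a=Ma.$$

For $K=3,4,5$, it is enough to have $24$, $33$ and $43$ bands. The proof is in Appendix E.

## V. Discussion

The statistical assumption of [1] and the curvature used here apply in different regimes. For an exactly linear response, Theorem 1(b) shows that some additional assumption is unavoidable. For a curved response, generic endmembers and enough bands, none is needed. The constant in Theorem 3 depends on the response, so nearly linear scenes may still be better served by [1]. We report no numerical experiments and do not claim that the rate (8) is optimal.

Model (2) does not cover endmember-wise intrinsic variability or bilinear models of Fan type. Theorems 1 and 2 are noise-free statements, and the finite-sample guarantee concerns only wavelength-independent scaling. For a particular curved response with $3\le K<3J+3$, we place the generic band threshold between $K+J$ and $L_0$ but do not determine it.

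## VI. Conclusion

For at least three generic endmembers and enough bands, band-wise SV with a common irredundant analytic response is identifiable unless it can imitate a scaling or a shift. For generic responses, exactly $K+J$ bands are required. In particular, the hyperplane ambiguity of the scaled LMM is absent from the Hapke mixture model that it approximates.

## Appendix

### A. Proof of Theorem 1(a)

Let $\mathcal P_k$ denote the polynomials in $t$ of degree at most $k$. Steps 1–3 concern a single irredundant response that is not exceptional.

**Step 1: choosing the conditions.** There is $\theta_1\in\Theta_0$ with $1\notin\mathcal U_1:=\mathcal U_{\theta_1}$. Call a nonzero $l\in\mathcal P_1$ *forbidden* if it is constant, if $l\in\mathcal U_1$, or if $lw\in\mathcal P_2$ for some non-affine $w\in\mathcal U_1$.

Up to scalars, only finitely many functions are forbidden. Indeed, $\dim(\mathcal U_1\cap\mathcal P_1)\le1$. For a nonconstant $l$ of the third kind, $w$ is rational with a single pole, at the root of $l$. Such functions with distinct poles are independent, so at most $J$ roots occur.

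For each forbidden $l$, the set $\{\theta\in\Theta_0:l\in\mathcal U_\theta\}$ is closed in $\Theta_0$ and has empty interior. We can therefore choose $\theta_2\in\Theta_0$ so that $\mathcal U_2:=\mathcal U_{\theta_2}$ contains no forbidden function. In particular, $\dim(\mathcal U_2\cap\mathcal P_1)\le1$ and $\mathcal U_1\cap\mathcal U_2\cap\mathcal P_1=\{0\}$.

**Step 2: two functional equations.** Let $q\in\mathbb R$, $u_i\in\mathcal U_i$ and $E\in\mathcal U_1\otimes\mathcal U_2$. We claim that each of the following identities on $I^2$ forces all of its unknowns to vanish:

$$q(s_2-s_1)+u_1(s_1)+u_2(s_2)=0, \tag{10}$$

$$q(s_2-s_1)^2+(s_2-s_1)\big[u_1(s_1)+u_2(s_2)\big]+E(s_1,s_2)=0. \tag{11}$$

In (10), $u_1=-u_2$ is affine with slope $q$. It lies in $\mathcal U_1\cap\mathcal U_2\cap\mathcal P_1$, so it is zero.

For (11), let $l_i$ span $\mathcal U_i\cap\mathcal P_1$, allowing $l_i=0$. Applying $\partial_{s_1}^2\partial_{s_2}^2$ shows that

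$$E=l_1(s_1)w_2(s_2)+w_1(s_1)l_2(s_2),\qquad w_i\in\mathcal U_i.$$

Setting $s_1=s_2$ in (11) gives $l_1w_2+w_1l_2=0$. If either $l_i$ is zero, it follows that $E=0$.

Otherwise, let $\alpha$ be the slope of $l_2$. Applying $\partial_{s_1}^2\partial_{s_2}$ to (11) gives $u_1+\alpha w_1\in\mathcal P_1$. For fixed $s_2$, the left side of (11) is then, modulo quadratics in $s_1$,

$$w_1(s_1)\big[l_2(s_2)-\alpha(s_2-s_1)\big]=w_1(s_1)\,l_2(s_1).$$

Hence $w_1l_2\in\mathcal P_2$. Since $l_2$ is not forbidden, $w_1$ is affine, so $w_1=kl_1$ for a scalar $k$. Then $w_2=-kl_2$, and again $E=0$. Dividing (11) by $s_2-s_1$ reduces it to (10).

**Step 3: one band.** Take any $x_1\ne x_2$ and put $p_i=(x_i,\theta_i)$. We claim that $z(p_1)^TXz(p_2)$ vanishes for all rows $m\in I^K$ only if $X$ is trivial.

Put $s_i=t(x_i)$. Choose linear coordinates $v^{(1)},\dots,v^{(d)}$ for $v$ with $v^{(1)}=v^T(x_2-x_1)=s_2-s_1$. Then $(s_1,s_2,v^{(2)},\dots,v^{(d)})$ are linear coordinates for $m$, and

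$$z(p_1)^TXz(p_2)=Q(v)+\sum_{k=1}^dv^{(k)}\big[u_{1k}(s_1)+u_{2k}(s_2)\big]+E(s_1,s_2).$$

Here $Q$ is the quadratic form of the upper left block of $X$, $u_{ik}\in\mathcal U_i$ and $E\in\mathcal U_1\otimes\mathcal U_2$.

Suppose that this expression vanishes, and expand it in $v^{(2)},\dots,v^{(d)}$. Each coefficient vanishes on an open set, and hence on $I^2$. The quadratic coefficients are coefficients of $Q$. The linear coefficients have the form (10), and the constant term has the form (11). So $Q$, all $u_{ik}$ and $E$ are zero. Since $\theta_1,\theta_2\in\Theta_0$, the matrix $X$ is trivial.

**Step 4: all bands.** Step 3 says that $L_0$ functions of $m$ are linearly independent. This is witnessed by a nonzero determinant of their values, which is analytic in $(p_1,p_2)$. It therefore holds on a dense open set of pairs. Fix a pair at which it holds for every band.

Choose $m_1,\dots,m_{L_0}$ in turn. As long as a nontrivial solution of the earlier equations remains, the next row can be chosen to exclude it. Hence some $L_0\times L_0$ minor of (5) is nonzero for one $M$, and so for almost every $M$.

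For each such $M$, that minor is a nonzero analytic function of $(p_1,p_2)$, so nondegenerate pairs are dense. Lemma 1 gives $\partial_x\tilde\theta=0$ on a dense subset of any $U$. Continuity completes the proof. ∎

### B. Proof of Theorem 1(b)

On an open subset of $\Theta_0$ we have $\zeta(\theta)^T\psi(t,\theta)=l(t)$, where $l=t-t_0$ or $l=1$. The vector field $\zeta$ is nowhere zero, and it is analytic by Cramer's rule. Let $\phi_\tau$ and $\chi_\tau$ be the flows of $l$ and $-\zeta$. Differentiation in $\tau$ shows that, for small $\tau$,

$$F(\phi_\tau(t),\chi_\tau(\theta))=F(t,\theta).$$

If $l=t-t_0$, take $n\in\mathbb R^K$ close to $\mathbf 1$ but not proportional to it, and set

$$\tau=-\log(n^Ta),\qquad \tilde a_k=\frac{n_ka_k}{n^Ta},\qquad \tilde m_{\ell k}=t_0+\frac{m_{\ell k}-t_0}{n_k}.$$

This is perspective projection onto a different hyperplane. If $l=1$, take a small $n$ not proportional to $\mathbf 1$, and set $\tau=n^Ta$, $\tilde a=a$ and $\tilde m_{\ell k}=m_{\ell k}+n_k$.

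In both cases $\tilde t_\ell=\phi_\tau(t_\ell)$. Hence $\tilde\theta=\chi_\tau(\theta)$ gives a competing description in which $\tilde\theta$ depends on $x$. ∎

### C. Proof of Theorem 2

**Part (a).** If $L\le d+J$, let $\tilde\theta$ list the first $\min(J,L)$ bands and let $\tilde x$ list the rest, padding with zeros. For the first bands take $\tilde t_\ell=0$ and $\tilde F_\ell=t+\tilde\theta_\ell$. For the others, let $\tilde t_\ell$ be the matching coordinate of $\tilde x$ and take $\tilde F_\ell=t$. Then $\partial_x\tilde\theta_1\ne0$.

If $K=2$, fix a small nonzero $\zeta\in\mathbb R^J$. Take $\tilde t_\ell=\tilde x=x$, $\tilde\theta=\theta+x\zeta$ and $\tilde F_\ell(s,\tilde\theta)=F_\ell(t_\ell(s),\tilde\theta-s\zeta)$. Since $v_\ell\ne0$, these responses have nonzero derivative in $s$ near a chosen state.

For (b) and (c), discard bands so that $L=d+J+1$. Below, $\langle d\theta\rangle$ denotes the span of the differentials of the coordinates of $\theta$, and similarly for $\tilde\theta$.

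**Part (b).** Suppose that $\partial_x\tilde\theta\not\equiv0$. Shrink $U$ so that $\partial_x\tilde\theta$ has constant rank $j\in\{1,\dots,J\}$ and the determinants (6) are nowhere zero. Let $G_\ell(y,\theta)$ and $\tilde G_\ell(y,\tilde\theta)$ be local inverses of the responses in their first argument, shrinking $U$ again if needed. Put $\kappa_\ell=\partial_y^2G_\ell/\partial_yG_\ell$, and define $\tilde\kappa_\ell$ likewise.

Differentiating $\nabla_\theta G_\ell=-\psi_\ell(G_\ell,\theta)$ in $y$ gives $\nabla_\theta\log|\partial_yG_\ell|=-\partial_t\psi_\ell$. A second differentiation gives

$$\nabla_\theta\kappa_\ell=-\partial_t^2\psi_\ell/\partial_tF_\ell. \tag{12}$$

Hence any $J$ of the vectors $\nabla_\theta\kappa_\ell$ are independent.

*Step 1: the two models have equal $\kappa$ in most bands.* Put $E_\ell(t,\theta,\tilde\theta)=\tilde G_\ell(F_\ell(t,\theta),\tilde\theta)$, so that $\tilde t_\ell=E_\ell(t_\ell,\theta,\tilde\theta)$. Then $\partial_tE_\ell\ne0$, and

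$$\partial_t^2E_\ell=\partial_y\tilde G_\ell\,(\partial_tF_\ell)^2\,(\tilde\kappa_\ell-\kappa_\ell).$$

Fix $p\in U$. Since $L>d+J$, there is $\gamma\ne0$ with $\gamma^T\tilde V=0$ and $\sum_\ell\gamma_\ell\nabla_{\tilde\theta}E_\ell=0$ at $p$. The function $\sum_\ell\gamma_\ell\tilde t_\ell$ is constant on $U$. Its derivative in $x$ at $p$ gives $\sum_\ell\gamma_\ell\,\partial_tE_\ell\,v_\ell=0$. By general position, $\gamma$ has at least $d+1$ nonzero entries.

Let $W=\ker\partial_x\tilde\theta(p)$, which has codimension $j$ in $\mathbb R^d$. Differentiate the same function twice along $\xi\in W$. Terms containing first derivatives of $\tilde\theta$ vanish, and those containing second derivatives cancel by the choice of $\gamma$. Thus

$$\sum_\ell\gamma_\ell\,\partial_t^2E_\ell\,(v_\ell^T\xi)^2=0\qquad(\xi\in W).$$

Suppose that $n$ of these coefficients are nonzero. The corresponding map $\xi\mapsto(v_\ell^T\xi)$ sends $W$ to a totally isotropic subspace of a nondegenerate quadratic form on $\mathbb R^n$. Hence $\min(n,d)-j\le n/2$.

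If $n\ge d$, this gives $n\ge2(d-J)>L$, because $d\ge3J+2$. That is impossible, so $n<d$ and $n\le2j$. Therefore $\kappa_\ell=\tilde\kappa_\ell$ at $p$ for at least $d+1-2j$ bands.

*Step 2: differentiating the equality.* Each set of $d+1-2j$ bands defines a closed subset of $U$ on which equality holds in those bands. These finitely many subsets cover $U$, so one has interior. On that interior, for each band in the set,

$$(\partial_y\kappa_\ell-\partial_y\tilde\kappa_\ell)\,dy_\ell+\nabla_\theta\kappa_\ell^T\,d\theta-\nabla_{\tilde\theta}\tilde\kappa_\ell^T\,d\tilde\theta=0.$$

Evaluate this at one point on the vectors $(\xi,0)$ with $\xi\in W$. The first coefficient must vanish unless $v_\ell\perp W$, which happens for at most $j$ bands. So at least $d+1-3j$ of the forms $\nabla_\theta\kappa_\ell^T\,d\theta$ lie in $\langle d\theta\rangle\cap\langle d\tilde\theta\rangle$.

This intersection has dimension at most $J-j<J$. Since any $J$ of the forms are independent, it contains at most $J-j$ of them. Hence $K=d+1\le J+2j\le3J$, a contradiction.

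*Step 3: curved responses satisfy (6).* Choose $\theta$ at which all responses meet the independence condition of Definition 2. The values of each $\partial_t^2\psi_\ell(\cdot,\theta)$ then span $\mathbb R^J$. Choosing the arguments one at a time shows that $\det[\partial_t^2\psi_\ell(s_\ell,\theta)]_{\ell\in S}$ is a nonzero analytic function on $I^J$. Since $J\le d$, the tuple $(t_\ell(x))_{\ell\in S}$ ranges over an open set, and (6) follows.

**Part (c).** We count Taylor coefficients at a state $p$. Let $Z_n$ consist of all choices of $\tilde V$ and of the coefficients of orders $1,\dots,n$ of $F_\ell$, $\tilde F_\ell$ and $\varphi$ such that:

- (3) holds in orders $1,\dots,n$;
- every $d+J$ rows of $D\Phi$ are independent;
- $\partial_x\tilde\theta\ne0$.

This set is semialgebraic and does not depend on $p$. We use three standard facts [17]. The dimension of a semialgebraic set equals that of its Zariski closure. It does not increase under projection. It is at most the dimension of a projection plus the largest fiber dimension.

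On $Z_n$, the matrix $D\varphi$ is invertible and $D\tilde\Phi$ is injective. The range of $D\tilde\Phi$ is a hyperplane $\nu^\perp$ with all $\nu_\ell\ne0$.

Fix the coefficients of order less than $n$, where $n\ge L$. Let $R_\ell$, $\tilde R_\ell$ and $\varphi_n$ be the homogeneous terms of order $n$. Equation (3) prescribes

$$R_\ell(dt_\ell,d\theta)-\tilde R_\ell(d\tilde t_\ell,d\tilde\theta)-(D\tilde\Phi\,\varphi_n)_\ell$$

for each $\ell$. So $\varphi_n$ is determined by the $2L\binom{n+J}J$ coefficients of $(R,\tilde R)$, and these must give a prescribed value to

$$\sum_\ell\nu_\ell\big[R_\ell(dt_\ell,d\theta)-\tilde R_\ell(d\tilde t_\ell,d\tilde\theta)\big]. \tag{13}$$

We bound the rank of the linear map (13). The $L$ spaces $\langle dt_\ell,d\theta\rangle$ have dimension $J+1$, and any two meet exactly in $\langle d\theta\rangle$. Since $\tilde V$ has rank $d\ge2$, two of the spaces $\langle d\tilde t_\ell,d\tilde\theta\rangle$ have dimension $J+1$ and meet exactly in $\langle d\tilde\theta\rangle\ne\langle d\theta\rangle$. At least one of these two is therefore new.

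Hence the image of (13) contains $\operatorname{Sym}^nW_k$ for $L+1$ distinct spaces $W_k$ of dimension $J+1$. By duality, $\dim\sum_k\operatorname{Sym}^nW_k$ is the dimension of the space of degree-$n$ forms restricted to $\bigcup_kW_k$.

For each $k$, some product of $L$ linear functions vanishes on all the other spaces but not identically on $W_k$. Multiplying it by forms of degree $n-L$ shows that (13) has rank at least $(L+1)\binom{n-L+J}J$. The fibers of $Z_n\to Z_{n-1}$ thus have dimension at most

$$2L\binom{n+J}J-(L+1)\binom{n-L+J}J=(L-1)\frac{n^J}{J!}+O(n^{J-1}).$$

The true responses gain $L\,n^J/J!+O(n^{J-1})$ coefficients at order $n$. So for some $n=n(K,J)$, their total number of coefficients exceeds $\dim Z_n$. A nonzero polynomial in these coefficients therefore vanishes on $Z_n$.

Multiply this polynomial by the maximal minors of $D\Phi$, which are nonzero polynomials by general position. Call the product $\Gamma$. At any state where $\Gamma\ne0$, every competing description has $\partial_x\tilde\theta=0$.

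At a fixed state, the Taylor coefficients of $(F_\ell+P_\ell)$ are a surjective affine function of $(P_\ell)$. So $\Gamma\ne0$ there for almost every perturbation. As $\Gamma$ is analytic in the state, it is then nonzero on a dense set. Continuity completes the proof. ∎

### D. Proof of Proposition 1

Since $\partial_x\tilde\theta=0$, differentiating (3) gives $\Lambda V=\tilde V\,\partial_x\tilde x$, where $\Lambda=\tilde D_{\varphi(p)}^{-1}D_p$ is diagonal and invertible. Thus $\tilde V$ has rank $d$, the matrix $\partial_x\tilde x$ is invertible, and $\Lambda$ maps the range of $V$ onto that of $\tilde V$.

The ratio $\Lambda_0$ of two values of $\Lambda$ therefore satisfies $\Lambda_0V=VA$ for some $A$. Every $v_\ell$ is an eigenvector of $A^T$. Since $d+1$ of them are in general position, $A$ and $\Lambda_0$ are scalar.

Hence $\Lambda$ is a scalar $\rho(x,\theta)$ times a fixed matrix, and $\partial_x\tilde x=\rho B$. Equality of mixed partial derivatives and $d\ge2$ give $\partial_x\rho=0$. Integrating gives (7). Integrating $\partial_x\tilde t_\ell=\Lambda_{\ell\ell}v_\ell^T$ gives the claim about $\tilde t_\ell$.

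If $\tilde x(\Omega,\theta)$ is a fixed set, its volume determines $|\rho|$, so $\rho$ is constant by continuity. Its centroid then determines $b$. ∎

### E. Proof of Corollary 2

Put $\gamma=\sqrt{1-t}$. A relation $\zeta^T\psi=l(t)$ with $l$ affine becomes the rational identity

$$\frac{\zeta_0}\mu-\sum_{k=1}^2\frac{2\zeta_k\gamma}{1+2c_k\gamma}=l(1-\gamma^2)\left[\frac1{1-\gamma^2}+\sum_{k=1}^2\frac{c_k}{\gamma(1+2c_k\gamma)}\right].$$

The left side has no pole at $\gamma=0$ or $\gamma=1$. Hence $l(1)=l(0)=0$, so $l=0$. The distinct poles $-1/(2c_k)$ then give $\zeta=0$. The response is therefore curved.

By Theorem 1(a) and Proposition 1, for fixed $\theta$ we have $F(t,\theta)=F(\tilde t,\tilde\theta)$ on an interval, with $\tilde\theta$ fixed and $\tilde t$ a nonconstant affine function of $t$. Now

$$\frac1F=\frac{1+4c_1c_2(1-t)}{\mu t}+\frac{2(c_1+c_2)}{\mu t}\sqrt{1-t}.$$

The finite branch points of the two sides must agree, so $1-\tilde t$ is a multiple of $1-t$. Continuation around that point shows that the rational parts and the square-root parts agree separately.

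The poles of the square-root parts give $\tilde t=t$. The rational parts then give $\tilde\mu=\mu$ and $\tilde c_1\tilde c_2=c_1c_2$. Finally, the square-root parts give $\tilde c_1+\tilde c_2=c_1+c_2$. ∎

### F. Proof of Theorem 3

**Step 1: genericity.** Let $h_\ell(m,\omega)$ be analytic, where $m\in I^K$ and $\omega$ ranges over a manifold of dimension $k<L$. Suppose that $h_\ell(\cdot,\omega)\not\equiv0$ for every $\ell$ and $\omega$. Then, for almost every $M$, the equations $h_\ell(m_\ell,\omega)=0$ have no common solution.

Indeed, at a common zero, each $h_\ell$ has an $m$-derivative, possibly of order zero, that vanishes while its $m$-gradient does not. The common zeros are thus covered by countably many manifolds of dimension $LK+k-L<LK$. Their projections to the space of matrices are null.

Apply this to the left sides of (5), with $\omega=(x_1,x_2,X)$. Here $x_1\ne x_2$ range over relatively open faces of $\overline\Delta$, and $X$ is a unit matrix orthogonal to the trivial solutions. Then $k\le2d+L_0-1$. Steps 2 and 3 of Appendix A verify the hypothesis, because the span of $f_\ell/f_\ell'$ contains no nonzero affine function. So every pair with distinct abundances is nondegenerate.

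Put $g(x)=(\log f_\ell(t_\ell(x)))_\ell$. Apply the same argument to $g_\ell(x_1)-g_\ell(x_2)-c$, with $\omega=(x_1,x_2,c)$. It shows that $\Pi g$ is injective. By Lemma 1, $\Pi g$ is also an immersion, so it is bi-Lipschitz on $\Omega$.

All constants below depend only on the $f_\ell$, $M$ and $\Omega$. Put $\eta=r+\delta/r$, which is small when $C$ is large.

**Step 2: tangent spaces.** Neighbors satisfy $\|x_k-x_i\|=O(r)$ and

$$u_k-u_i=\Pi Dg(x_i)(x_k-x_i)+O(r\eta). \tag{14}$$

Conversely, for some $b_0>0$, every sample within $b_0r$ of $x_i$ is a neighbor. By convexity, the part of $\Omega$ within $b_0r/2$ of $x_i$ contains a ball of radius $b_1r$.

Given any subspace of dimension less than $d$, choose a unit vector $\nu$ orthogonal to it in the range of $\Pi Dg(x_i)$. Somewhere on that ball, $|\nu^T\Pi Dg(x_i)(x-x_i)|\ge b_2r$. A sample within $\varepsilon$ of that point gives a difference at distance at least $b_2r/2$ from the subspace.

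The selected differences, divided by $r$, therefore have norms at most one and span a volume at least $(b_2/2)^d$. Their smallest singular value is bounded below. By (14), $Q_i$ is within $O(\eta)$ of an orthonormal basis of the range of $[Dg(x_i),\mathbf 1]$.

**Step 3: normals.** The partner chosen in step 3 of the algorithm satisfies $\|x_k-x_i\|\ge b_3>0$. With exact tangent spaces, Lemma 1 shows that the map in that step has a kernel of dimension $\binom d2$. It also shows that $\sum_sX_sX_s^T$ has a one-dimensional kernel, and that the resulting normal $n_i$ satisfies

$$n_i^T\mathbf 1=1,\qquad n_i^TDg(x_i)=0.$$

The set of such pairs is compact, so both spectral gaps and the normalizing denominator are bounded away from zero. Spectral projections are Lipschitz in the presence of a gap. Hence $\hat n_i=n_i+O(\eta)$.

**Step 4: integration.** Since $\hat n_i^T\mathbf 1=1$ exactly, the error added along an edge is

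$$\hat n_i^T\big(g(x_k)-g(x_i)+e_k-e_i\big)=O(r\eta),$$

whatever the scaling factors are. Following samples near the segment from $x_1$ to $x_i$ gives a path of $O(1/r)$ edges. The breadth-first tree therefore reaches every pixel and has depth $O(1/r)$. The total error is $O(\eta)$, which is (8). ∎
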